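\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\clcon}{\overline{\rm con}\,}

\title{\sc Selections and fixed points under a relative interior condition: Tauberian operators and reflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The selection theorems of Michael, Kim-Prikry-Yannelis and Bhowmik-Yannelis allow non-closed convex values that have interior points in a separable Banach space. We determine the nonempty closed convex subsets $X$ of such a space for which interior points relative to $X$ are enough. Up to translation, they are the sets that are images of convex sets with nonempty interior under injective Tauberian operators. For compact $X$, we prove that every lower-semicontinuous self-correspondence whose values are convex and have nonempty interior in $X$ has a fixed point if and only if $X$ is affinely homeomorphic to a closed bounded convex body of a reflexive Banach space with its weak topology. The same condition on compact convex strategy sets is necessary and sufficient for the corresponding theorems on random fixed points, random maximal elements and random equilibria with non-ordered preferences.
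\end{abstract}

{\bf Keywords:} Carath\'eodory-type selection, random fixed point, inside point, Tauberian operator, reflexivity, non-ordered preferences.

\section{Introduction}

The set of alternatives that an agent strictly prefers to a given one is usually convex and seldom closed. In finite dimensions this causes no difficulty: lower-semicontinuity alone provides a continuous selection, and the existence theorem of Gale-Mas-Colell \cite{GM} follows. In infinite dimensions more is needed. Browder \cite{Browder} and Yannelis-Prabhakar \cite{YP} assume open lower sections, while He-Yannelis \cite{HY} assume local sub-correspondences whose convex hulls have closed graphs. A third approach keeps lower-semicontinuity and restricts the values. Michael \cite{Michael} showed that, for a metric domain and a separable Banach range, it is enough that each value be closed, be finite-dimensional, or have an interior point.

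\medskip
Kim-Prikry-Yannelis (KPY) \cite{KPY} added a measurable parameter to Michael's theorem. Bhowmik-Yannelis \cite{BY} extended the KPY theorem to discontinuous correspondences and applied it to random games, Bayesian games and random maximal elements. In these applications the strategy sets are compact subsets of a Banach space $Y$. It is assumed that either $Y$ is finite-dimensional or certain subsets of the preferred sets have interior points; see \cite[Theorems 6.6, 6.10 and 6.14]{BY}. A compact subset of an infinite-dimensional Banach space has empty interior, however. If the interior is taken in $Y$, as in the lemma of Michael on which the proofs rest, the second alternative then holds only for empty preferences. The natural remedy is to take the interior in the relative topology of the strategy set $X$. This leads to our question: \emph{for which sets $X$ do the selection, fixed point and equilibrium theorems remain true after this change?}

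\medskip
We answer the question for closed convex subsets of separable Banach spaces. The selection theorem remains true exactly when $X$ has an internal point and every affine function that is bounded on bounded subsets of $X$ is continuous. Equivalently, a translate of $X$ is the image of a convex set with nonempty interior under an injective Tauberian operator (Theorem \ref{thm:sel}). For compact $X$, this says that $X$ is a copy of a closed bounded convex body in a reflexive space with its weak topology. On every other compact convex set even the deterministic fixed point theorem fails (Theorem \ref{thm:fix}). Thus the equilibrium theorem holds on compact ellipsoids, and on Sobolev balls of exponent $1<p<\infty$. It fails on the Hilbert cube, on the weak$^*$ compact ball of $\ell_1$, and on the mixed strategies over any infinite compact metric space.

\medskip
Sufficiency is obtained by a reduction to Michael's inside points. These were also used by Castellani-Giuli \cite{CG20,CG23} to prove existence theorems for infinite-dimensional generalized games. Our main contribution is necessity, for which we turn an arbitrary discontinuous affine function, bounded on bounded sets, into a counterexample. The closest negative results known to us concern different questions. Bagh \cite{Bagh} showed that in a Hilbert space with the weak topology, lower-semicontinuity and open convex values do not imply open lower sections. Filippov's example and the Michael-Namioka theorem, surveyed in \cite[Section 2]{RS}, treat values that are relatively \emph{closed} in a convex $G_\delta$ set.

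\section{Preliminaries}

{\bf 2.1 Notations and conventions:} Throughout, $Y$ is a real separable Banach space and $X$ is a nonempty closed convex subset of $Y$.
\begin{itemize}
\item $\cl A$, $\con A$, $\clcon A$ and $\spn A$ are the closure, convex hull, closed convex hull and linear span of $A\subseteq Y$.
\item $\dist(z,A)$ is the distance from $z$ to $A$, with $\dist(z,\emptyset)=\infty$.
\item Open subsets of $X$ are understood in the relative topology. A \emph{ball in $X$} is the intersection of $X$ with a ball of positive radius centred at a point of $X$.
\item A subset of $X$ is \emph{solid} if it contains a ball in $X$.
\item $(T,\mathscr T,\mu)$ is a complete finite measure space, and $Z$ is a complete separable metric space with Borel $\sigma$-algebra $\mathscr B(Z)$.
\end{itemize}

\noindent
{\bf 2.2 Definitions:} A correspondence $\Psi:Z\to2^Y$ is \emph{lower-semicontinuous} (l.s.c.) if $\{z:\Psi(z)\cap V\ne\emptyset\}$ is open for each open $V\subseteq Y$. For convex valued $\Psi$ we shall use the following test.
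\begin{itemize}
\item[(L)] Suppose that for each $z$ there is a set $S$ with $\Psi(z)\subseteq\clcon S$, such that each $y\in S$ belongs to $\cl\Psi(z')$ for all $z'$ near $z$. Then $\Psi$ is l.s.c.
\end{itemize}
Indeed, an open set that meets $\Psi(z)$ contains a point of $\con S$, and this point lies in $\cl\Psi(z')$ for all $z'$ near $z$.

\medskip
For $\Psi:T\times Z\to2^Y$, let $U_\Psi$ be the set on which $\Psi$ is nonempty, and let $U_\Psi^t\subseteq Z$ and $U_\Psi^z\subseteq T$ be its sections. We call $\Psi$ \emph{jointly lower measurable} if $\{(t,z):\Psi(t,z)\cap V\neq\emptyset\}\in\mathscr T\otimes\mathscr B(Z)$ for each open $V$. A \emph{Carath\'eodory-type selection} is a selection $\psi:U_\Psi\to Y$ that is continuous on each $U_\Psi^t$ and measurable on each $U_\Psi^z$. A \emph{Carath\'eodory function} is a function on $T\times Z$ that is measurable in $t$ and continuous in $z$. Such a function is jointly measurable.

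We also need the measurable projection theorem and Aumann's selection theorem \cite[Chapter III]{CV}. The first says that the projection to $T$ of a set in $\mathscr T\otimes\mathscr B(Z)$ belongs to $\mathscr T$. The second says that if this projection is all of $T$, the set contains the graph of a measurable function.

\medskip
A \emph{face} of a convex set $K$ is a convex subset $F$ such that $y,y'\in F$ whenever $y,y'\in K$ and $\lambda y+(1-\lambda)y'\in F$ for some $\lambda\in(0,1)$. For closed convex $K$, the set $\mathbb I(K)$ of \emph{inside points} consists of the points of $K$ that lie in no closed face other than $K$. The following lemma is from Michael \cite{Michael}.

\begin{lemma}\label{lem:michael}
If $B\subseteq Y$ is convex, and is closed or finite-dimensional, then $\mathbb I(\cl B)\subseteq B$.
\end{lemma}

A point $x\in X$ is \emph{internal} if for each $y\in X$ there is $\varepsilon>0$ with $x+\varepsilon(x-y)\in X$. The internal points form the intrinsic core of $X$; see \cite{DR} for a comparison with other notions of interior. If $0\in X$, an affine function on $X$ that vanishes at $0$ extends uniquely to a linear functional on $\spn X$, and we use the same letter for the extension.

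Following Kalton-Wilansky \cite{KW}, a bounded operator $J$ from a Banach space $E$ into $Y$ is \emph{Tauberian} if $(J^{**})^{-1}(Y)\subseteq E$. Examples are the inclusion of a closed subspace and any bounded operator with reflexive domain.

\section{Relative inclusion property}

We shall use the closed valued case of the KPY theorem \cite[Theorem 3.1]{KPY}; see also \cite[Theorem 3.1]{BY}.

\begin{theorem}\label{thm:KPY}
Let $\Phi:T\times Z\to2^Y$ be jointly lower measurable and l.s.c.\ in $z$, with closed, convex, possibly empty values. Then $\Phi$ has a Carath\'eodory-type selection.
\end{theorem}

KPY also proved that closedness may be replaced by the existence of interior points in $Y$. The next example shows that solidity is not always enough.

\begin{example}
Let $X=[-1,1]^{\mathbb N}$, embedded in $\ell_2$ by $y\mapsto(y_n/n)$. Put
\[
V=\{y\in X:-\tfrac12<y_1<0\},\qquad B^\pm=\{y\in X:\liminf_n(\pm y_n)>-2y_1\}.
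\]
The sets $B^\pm$ are convex, contain $\{y_1>\frac12\}$, and have the common closure $\{y_1\ge-\frac12\}$. Every point of $B^+\cap B^-$ has $y_1>0$. For $x\in V$, let $\Psi(x)$ be one of the sets $B^\pm$ that omits $x$. For $x\notin V$, let $\Psi(x)=V$. Then $\Psi$ is l.s.c., has solid convex values and has no fixed point. By Schauder's theorem, it has no continuous selection.
\end{example}

\begin{definition}\label{def:RIP}
A correspondence $\Psi:T\times Z\to2^X$ has the \emph{relative inclusion property} if there is a convex valued correspondence $\Phi:T\times Z\to2^X$ such that:
\begin{itemize}
\item[(i)] $\Phi(t,z)\subseteq\Psi(t,z)$ for all $(t,z)$, and $U_\Phi=U_\Psi$;
\item[(ii)] $\Phi$ is jointly lower measurable and l.s.c.\ in $z$; and
\item[(iii)] each value of $\Phi$ is closed, finite-dimensional or solid.
\end{itemize}
\end{definition}

\begin{definition}
The set $X$ is a \emph{Tauberian body} if $X=x_0+J(C)$, where $x_0\in Y$, $J$ is an injective Tauberian operator from a Banach space into $Y$, and $C$ is a convex set with nonempty interior in that space. A compact $X$ is a \emph{reflexive body} if it is affinely homeomorphic to a closed bounded convex set with nonempty norm interior in a reflexive Banach space, this set being given the weak topology.
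\end{definition}

\begin{remark}
Bhowmik-Yannelis start from local data. For $(t,z)\in U_\Psi$, the convex valued correspondence $\Psi(t,\cdot)$ contains, on an open neighbourhood $O_z^t$ of $z$, a nonempty valued correspondence $F_z(t,\cdot)$ with l.s.c.\ convex hull. They glue these into one correspondence $\Phi$ \cite[Lemmas 4.1 and 4.2]{BY}, and their selection theorem uses the local data only through $\Phi$. Definition \ref{def:RIP} takes the outcome of this step as the hypothesis. For instance, if $T$ is countable and $\mathscr T=2^T$, then
\[
\Phi(t,x)=\con\bigcup\{F_z(t,x):z\in U_\Psi^t,\ x\in O_z^t\}
\]
satisfies (i) and (ii). It is solid as soon as one of the sets in the union is solid. This is their condition $\mathbb K(\Psi)(t,x)\ne\emptyset$, with interiors taken in $X$.
\end{remark}

\begin{remark}
Our counterexamples will be l.s.c., independent of $t$, and solid convex valued. They therefore have both the relative inclusion property and the strong continuous inclusion property of \cite{BY}; see \cite[Remark 3.5]{BY}.
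\end{remark}

\section{The main lemmata}

The first four lemmas give the positive results and the last three give the counterexamples. When $0$ is an internal point of $X$, we write
\[
D=\{y\in X\cap(-X):\|y\|\le1\}\qquad\mbox{and}\qquad E=\spn D,
\]
and we norm $E$ by the gauge of $D$. Since $D$ is closed, bounded, convex and symmetric, $E$ is a Banach space with closed unit ball $D$. The inclusion $\iota:E\to Y$ is bounded. Topological terms refer to $Y$ unless $E$ is mentioned.

\begin{lemma}\label{lem:E}
If $0$ is an internal point of $X$, then $E=\spn X$, and every bounded subset of $X$ is bounded in $E$.
\end{lemma}

\begin{proof}
Let $S\subseteq X$ be bounded. It suffices to find $\delta>0$ with $-\delta S\subseteq X$, since then $\delta S\subseteq D$ after $\delta$ is decreased. If there is no such $\delta$, choose $y_n\in S$ with $-4^{-n}y_n\notin X$. The points $y=\sum_n2^{-n}y_n$ and $y-2^{-n}y_n$ lie in $X$. Take $\varepsilon\in(0,1]$ with $-\varepsilon y\in X$. Then
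\[
-\varepsilon2^{-n-1}y_n=\tfrac12(-\varepsilon y)+\tfrac12\varepsilon(y-2^{-n}y_n)\in X.
\]
For large $n$ this gives $-4^{-n}y_n\in X$, a contradiction.
\end{proof}

The next lemma adapts to convex sets the description of Tauberian operators in \cite{KW}. It involves the following condition.
\begin{itemize}
\item[(A)] $X$ has an internal point, and every affine function $X\to\mathbb R$ that is bounded on bounded sets is continuous.
\end{itemize}

\begin{lemma}\label{lem:taub}
The set $X$ is a Tauberian body if and only if it satisfies \emph{(A)}. A compact $X$ is a Tauberian body if and only if it is a reflexive body.
\end{lemma}

\begin{proof}
Assume (A), and translate $X$ so that $0$ is internal. Since $X\supseteq D$ has nonempty interior in $E$, it is enough to show that $\iota$ is Tauberian. Let $u\in E^{**}$ have norm at most one, with $y=\iota^{**}u\in Y$. By Goldstine's theorem, a net $(y_\alpha)$ in $D$ converges weak$^*$ to $u$. It converges weakly in $Y$ to $y$, so $y\in D$. By Lemma \ref{lem:E} and (A), each $\xi\in E^*$ is continuous on $X$. Being affine, it is also weakly continuous on $X$. Hence $u(\xi)=\lim\xi(y_\alpha)=\xi(y)$, and so $u=y\in E$.

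Conversely, let $X$ be a Tauberian body. After translations, $X=J(C)$ with $0$ interior to $C$, so $0$ is internal to $X$. The operator $J$ is a bijection onto $\spn X=E$ and maps a small ball into $D$. By the open mapping theorem it is an isomorphism onto $E$, so $\iota$ is Tauberian. Consequently $\iota^{**}$ is injective, which means that $\iota^*(Y^*)$ is norm dense in $E^*$. Let $\xi$ be affine and bounded on bounded subsets of $X$, with $\xi(0)=0$. Then $\xi\in E^*$. By Lemma \ref{lem:E}, on each bounded subset of $X$ it is a uniform limit of elements of $Y^*$. Thus $\xi$ is continuous on $X$.

Now let $X$ be compact and satisfy (A), with $0$ internal. The operator $\iota$ is compact, so $\iota^{**}(E^{**})\subseteq Y$. As $\iota$ is Tauberian, $E$ is reflexive. The set $X$ is closed, bounded and convex in $E$, with nonempty interior. The weak and norm topologies of $Y$ agree on $X$, so $\iota$ is a homeomorphism from $X$ with the weak topology of $E$ onto $X$. Hence $X$ is a reflexive body. Finally, a convex set with nonempty interior in a Banach space has an internal point, and its bounded affine functions are weakly continuous. So every reflexive body satisfies (A).
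\end{proof}

\begin{lemma}\label{lem:inside}
If $X$ satisfies \emph{(A)}, then $\mathbb I(\cl B)\subseteq B$ for every solid convex $B\subseteq X$.
\end{lemma}

\begin{proof}
Let $0$ be internal. The $E$-interior of $X$ is dense in $X$, and $\iota$ is continuous. Hence $B$ has an $E$-interior point $q$. Let $x\in\cl B\setminus B$. By separation in $E$, there is $\xi\in E^*$ with $\xi\le\xi(x)$ on $B$ and $\xi(q)<\xi(x)$. By Lemma \ref{lem:E} and (A), $\xi$ is continuous on $X$. Therefore $\xi\le\xi(x)$ on $\cl B$, and $\{y\in\cl B:\xi(y)=\xi(x)\}$ is a closed face that contains $x$ and omits $q$. Thus $x\notin\mathbb I(\cl B)$.
\end{proof}

The following lemma is Michael's series argument, in the measurable form that underlies \cite{KPY} and \cite{BY}.

\begin{lemma}\label{lem:series}
Let $\Phi:T\times Z\to2^Y$ be convex valued, jointly lower measurable and l.s.c.\ in $z$. There are Carath\'eodory functions $w:T\times Z\to[0,1]$ and $g:T\times Z\to Y$ such that $U_\Phi=\{w>0\}$, $g=0$ outside $U_\Phi$, and
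\[
g(t,z)/w(t,z)\in\mathbb I(\cl\Phi(t,z))\qquad\mbox{for all }(t,z)\in U_\Phi.
\]
\end{lemma}

\begin{proof}
Enumerate as $V_1,V_2,\dots$ the open balls of $Y$ with rational radii and centres in a countable dense set. Put $M_n=1+\sup_{y\in V_n}\|y\|$. Theorem \ref{thm:KPY} applies to $\Phi_n=\cl(\Phi\cap V_n)$ and gives a selection $\varphi_n$ on $U_n=U_{\Phi_n}$. Extend $\varphi_n$ by zero, and set
\[
w_n(t,z)=2^{-n}M_n^{-1}\min\{1,\dist(z,Z\setminus U_n^t)\}.
\]
The set $U_n$ is measurable and each $U_n^t$ is open. By the projection theorem, $w_n$ is a Carath\'eodory function, and it is positive exactly on $U_n$. As $\varphi_n$ is bounded, $w_n\varphi_n$ is also a Carath\'eodory function. Define $w=\sum w_n$ and $g=\sum w_n\varphi_n$. Both series converge uniformly.

Fix $(t,z)\in U_\Phi$ and put $K=\cl\Phi(t,z)$. The point $g(t,z)/w(t,z)$ is a countable convex combination, with positive weights, of the points $\varphi_n(t,z)$ for which $(t,z)\in U_n$. These points form a dense subset of $K$. Splitting off one term at a time shows that any face of $K$ containing the combination contains all of them. If the face is closed, it equals $K$.
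\end{proof}

We turn to the counterexamples. Condition (A) can fail in three ways: there may be no internal point, or an offending affine function may be continuous nowhere, or it may be continuous at some points only. The first two cases can be treated together. The convex set used in the first case is related to those in Filippov's example; compare \cite[Section 2]{RS}.

\begin{lemma}\label{lem:easy}
Suppose that $X$ has no internal point, or that some affine function on $X$ is bounded on bounded sets and has no point of continuity. Then:
\begin{itemize}
\item[\emph{(a)}] some l.s.c.\ $\Psi:[0,1]\to2^X$ with solid convex values has no continuous selection;
\item[\emph{(b)}] some l.s.c.\ $\Psi:X\to2^X$ with solid convex values has no fixed point.
\end{itemize}
\end{lemma}

\begin{proof}
We first find a nonempty open convex $V\subseteq X$, a set $K\supseteq V$, and solid convex sets $B_x$ $(x\in X)$ such that
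\begin{equation}\label{eq:avoid}
\cl B_x=K\mbox{ for all }x\in X,\qquad x\notin B_x\mbox{ for all }x\in V.
\end{equation}

{\bf Case 1.} \emph{There is no internal point.} Let $V=K=X$. Given $x$, choose $y\in X$ with $x+2^{-n}(x-y)\notin X$ for all $n\ge1$. By separation, there is a continuous affine $a_n:Y\to\mathbb R$ that is positive on $X$ and negative at $x+2^{-n}(x-y)$. Normalize it by $a_n(y)=1$, so that $a_n(x)<2^{-n}$. The set $B_x=\{u\in X:\sum_na_n(u)>1\}$ is open and convex, and it omits $x$. It is dense because it contains $(1-\lambda)u+\lambda y$ for all $u\in X$ and $\lambda\in(0,1]$.

\medskip
{\bf Case 2.} \emph{An affine $\xi$ is bounded on bounded sets and continuous nowhere.} The closed sets $\cl\{\xi\le\alpha\}\cap\cl\{\xi\ge\beta\}$, for rationals $\alpha<\beta$, cover $X$. By Baire's theorem one of them contains an open ball $W$ in $X$. After an affine change of $\xi$, we may assume that $\alpha=-1$ and $\beta=1$.

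Since $X$ is not a singleton, we can pick $y_0\in W$ and $y_1\in X\setminus\{y_0\}$. Let $W'$ be an open ball in $X$ around $y_1$, and let $M=\sup_{W'}|\xi|$. Take a continuous affine $e$ with $e(y_0)=0$ and $e(y_1)>M+1$. Define
\[
V=W\cap\{|e|<\tfrac12\},\qquad V'=W'\cap\{e>M+1\},\qquad B^\pm=\con\big(V'\cup(V\cap\{\pm\xi\ge1\})\big).
\]
Both sets $B^\pm$ are solid and have closure $K=\clcon(V\cup V')$. We have $e\pm\xi>\frac12$ on $B^\pm$. Hence $e>\frac12$ on $B^+\cap B^-$, and no point of $V$ lies in both sets. Choosing $B_x\in\{B^+,B^-\}$ suitably gives \eqref{eq:avoid}.

\medskip
For (b), let $\Psi(x)=B_x$ if $x\in V$, and $\Psi(x)=V$ otherwise. This correspondence has no fixed point and is l.s.c.\ by (L).

For (a), note that there are at most continuum many continuous functions $[0,1]\to X$. Choose a family $(f_z)_{z\in(0,1]}$ of them such that each one occurs with an index in every interval $(2^{-m-1},2^{-m}]$. Put $\Psi(0)=V$ and $\Psi(z)=B_{f_z(z)}$ for $z>0$. Again $\Psi$ is l.s.c. A continuous selection $f$ would satisfy $f(z)\in V$ for all small $z$. For one such $z$ we have $f=f_z$, and then $f(z)\notin\Psi(z)$.
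\end{proof}

The third case is harder. In the next two lemmas, $\xi$ is an affine function on $X$ that is continuous at one point and discontinuous at another. We first fix some notation for both.

We may assume that $0\in X$, that $\xi(0)=0$, and that $\xi$ is continuous at $0$. In particular, $\xi$ is bounded on bounded subsets of $X$. Changing the sign of $\xi$ if necessary, choose $p_m\to p$ in $X$ with $\inf_m\xi(p_m)>\xi(p)$. Let $d_1=0,d_2,\dots$ be a dense sequence in $X$ that includes $p$ and all the $p_m$. Put
\[
L_n=\con\{d_1,\dots,d_n\},\qquad L=\bigcup_nL_n,
\]
and for $y\in L$ define
\[
\xi^+(y)=\lim_{r\downarrow0}\,\sup\{\xi(u):u\in L,\ \|u-y\|<r\}.
\]
The function $\xi^+-\xi$ is concave and nonnegative on $L$, and it is positive at $p$. Therefore
\[
L^+=\{y\in L:\xi^+(y)>\xi(y)\}
\]
is dense in $X$. Since $p\ne0$, there is a continuous affine $e:Y\to\mathbb R$ with $e(0)=-1$ and $e(p)=2$.

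\begin{lemma}\label{lem:nosel}
If some affine function on $X$ has both a point of continuity and a point of discontinuity, then some l.s.c.\ $\Psi:[0,1]\to2^X$ with solid convex values has no continuous selection.
\end{lemma}

\begin{proof}
We begin with an observation. Let $R,W\subseteq X$ be nonempty, closed, bounded and convex, with $R$ finite-dimensional. Let $g$ be affine on $X$ and bounded on $W$. If $x_m\in\con(R\cup W)$ and $x_m\to x$, then
\begin{equation}\label{eq:osc}
x\in\con(R\cup W)\qquad\mbox{and}\qquad\limsup_m g(x_m)\le g(x)+\sup_Wg-\inf_Wg.
\end{equation}
To see this, write $x_m=(1-\lambda_m)r_m+\lambda_mw_m$ with $r_m\in R$ and $w_m\in W$. Pass to a subsequence that realizes the upper limit and along which $\lambda_m\to\lambda$ and $r_m\to r$. Then $g(r_m)\to g(r)$. If $\lambda=0$, then $x=r$ and $g(x_m)\to g(x)$. If $\lambda>0$, then $w_m$ converges to some $w\in W$ and $x=(1-\lambda)r+\lambda w$. In both cases \eqref{eq:osc} follows.

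\medskip
\noindent{\bf Defining the correspondence:} For each $n$, choose $s_n\in Y^*$ that agrees with $\xi$ on $L_n$. Set
\[
g_n=\xi-s_n-e/n,\qquad H_n=\{y\in X:g_n(y)>0\},\qquad R_n=L_n\cap\cl H_n.
\]
Each $y\in L^+$ belongs to $R_n$ for all large $n$, because eventually $y\in L_n$ and $\xi^+(y)-\xi(y)>e(y)/n$. The function $g_n$ is continuous at $0$, with $g_n(0)=1/n$. Choose closed balls $W_0\supseteq W_1\supseteq\cdots$ in $X$, centred at $0$, such that
\begin{equation}\label{eq:balls}
|\xi-s_n|\le\frac1{2n}\mbox{ on }W_0,\qquad\Big|g_n-\frac1n\Big|\le\frac{2^{-k-3}}n\mbox{ on }W_k.
\end{equation}
Then $W_0\subseteq H_n$. Let $q_1,q_2,\dots$ be a dense sequence in $H_n$. The $q_i$ that lie in $W_k$ are dense in $W_k$. The balls $W_k$ and the points $q_i$ depend on $n$, but we suppress this in the notation.

Identify the Cantor set in $[0,1]$ with the space of subsets of $\mathbb N=\{1,2,\dots\}$ in the product topology. Outside the Cantor set let $\Psi=X$, and let $\Psi(\emptyset)=X\cap\{e>1\}$. For a nonempty $z\subseteq\mathbb N$ we use the objects attached to $n=\min z$. If $z=\{n_0<\dots<n_k\}$ is finite, put
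\[
A(z)=\{q_i:i\le k\}\cup\bigcup_{j=1}^k\{q_i:i\le n_j,\ q_i\in W_{j-1}\},\qquad\Psi(z)=\con(R_n\cup A(z)\cup W_k).
\]
If $z$ is infinite, put $\Psi(z)=\con(W_0\cup\{q_1,q_2,\dots\})$. All values are solid and convex. Moreover, $R_n\subseteq\cl\Psi(z)\subseteq\cl H_n$ whenever $\min z=n$, and the second inclusion is an equality for infinite $z$.

\medskip
\noindent{\bf Showing lower-semicontinuity:} We apply (L). Only points of the Cantor set need attention. For $z=\emptyset$, take $S=L^+\cap\{e>1\}$; nonempty sets near $\emptyset$ have a large minimum. For infinite $z$, take $S=\{q_1,q_2,\dots\}$; given $i$, all sets near $z$ have the same minimum as $z$ and more than $i$ elements. For $z=\{n_0<\dots<n_k\}$, take $S=R_n\cup A(z)\cup\{q_i:q_i\in W_k\}$. A set $z'\ne z$ near $z$ begins with $n_0,\dots,n_k$ and has a large next element. If $z'$ is infinite, then $S\subseteq\cl\Psi(z')$. If it is finite, then $A(z')$ contains $A(z)$ and every $q_i\in W_k$ with $i$ at most that next element.

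\medskip
\noindent{\bf Showing that there is no selection:} Suppose that $f$ is a continuous selection. Since $\{n\}\to\emptyset$, we can fix $n$ with $e(f(\{n\}))>1$. We construct sets $z_k=\{n=n_0<\dots<n_k\}$ such that
\begin{equation}\label{eq:neg}
g_n(f(z_k))<-2^{-k-1}/n.
\end{equation}
For $k=0$ this holds because $\xi-s_n\le1/(2n)$ on $\Psi(z_0)=\con(R_n\cup W_0)$.

Suppose that $z_k$ has been chosen, and put $R=\con(R_n\cup A(z_k)\cup\{q_{k+1}\})$. The points $f(z_k\cup\{m\})$, for $m>n_k$, lie in $\con(R\cup W_k)$ and converge to $f(z_k)$. By \eqref{eq:osc}, \eqref{eq:balls} and \eqref{eq:neg},
\[
g_n(f(z_k\cup\{m\}))<-2^{-k-2}/n\qquad\mbox{for all large }m.
\]
The set $N_k=\con(W_0\cup\{q_i:i\le k\})$ is closed by \eqref{eq:osc}, and it is contained in $H_n$. So $f(z_k)\notin N_k$, and there is $m_k\ge n_k$ such that $f(z)\notin N_k$ whenever $z\cap\{1,\dots,m_k\}=z_k$. Choose $n_{k+1}>m_k$ so large that \eqref{eq:neg} holds for $k+1$.

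For the infinite set $z=\{n_0,n_1,\dots\}$ we obtain $f(z)\notin\bigcup_kN_k=\Psi(z)$, a contradiction.
\end{proof}

A correspondence without continuous selections may still have fixed points. To exclude them, we replace the choices of $n_0,n_1,\dots$ above, which were made in response to $f$, by a sequence of tests on the point $x$ itself.

\begin{lemma}\label{lem:nofix}
Let $X$ be compact. If some affine function on $X$ has both a point of continuity and a point of discontinuity, then some l.s.c.\ $\Psi:X\to2^X$ with solid convex values has no fixed point.
\end{lemma}

\begin{proof}
{\bf Approximating $\xi$:} We first construct $s_\tau\in Y^*$, for real $\tau\ge1$, such that:
\begin{itemize}
\item[(S1)] $(\tau,y)\mapsto s_\tau(y)$ is continuous;
\item[(S2)] $s_\tau=\xi$ on $L_n$ whenever $\tau\ge n$; and
\item[(S3)] $\sup_\tau|s_\tau(y)|\to0$ as $y\to0$ in $X$.
\end{itemize}
Let $W^j$ be a closed ball in $X$, centred at $0$, on which $|\xi|\le1/j$. The set
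\[
S_n=\con\bigcup_{j\le n}\big(jW^j\cup(-jW^j)\big)
\]
is compact, convex and symmetric, and $|\xi|\le1$ on it. If $\xi$ vanishes on $L_n$, put $s_n=0$. Otherwise the closed affine subspace $\{y\in\spn L_n:\xi(y)=2\}$ is nonempty and disjoint from $S_n$. A functional in $Y^*$ that strictly separates the two sets is a nonzero constant on the affine subspace. Let $s_n$ be the multiple of it for which this constant is $2$. Then $s_n=\xi$ on $L_n$ and $|s_n|\le2$ on $S_n$. In particular, $|s_n|\le2/j$ on $W^j$ for all $n\ge j$. Define $s_\tau$ between consecutive integers by linear interpolation. Properties (S1)--(S3) follow.

For $y\in L$, put
\[
\rho(\tau,y)=\sup_{\sigma\ge\tau}s_\sigma(y)-s_\tau(y).
\]
This function is convex in $y$ and continuous in $\tau$. It vanishes when $y\in L_n$ and $\tau\ge n$.

\medskip
\noindent{\bf Defining the tests:} Let $O_0=O_1=X\cap\{e>1\}$. On $O_0$ put
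\[
\tau_0(x)=1+\frac1{\dist(x,X\setminus O_0)},\qquad\varepsilon(x)=\frac1{\tau_0(x)}.
\]
For $k\ge1$, define recursively
\begin{align}
\tau_k(x)&=\tau_{k-1}(x)+1+\frac1{\dist(x,X\setminus O_k)}\qquad(x\in O_k),\notag\\
O_{k+1}&=\{x\in O_k:s_{\tau_k(x)}(x)-s_{\tau_{k-1}(x)}(x)<2^{-k}\varepsilon(x)\}.\label{eq:test}
\end{align}
The sets $O_k$ are open and decreasing, and they omit $0$. Each $\tau_k$ is continuous on $O_k$, and $\tau_k\ge k$. Let $G=\bigcap_kO_k$. Consider the convex sets
\begin{align*}
Q(x)&=\{y\in L:\xi^+(y)>s_{\tau_0(x)}(y)+\varepsilon(x)e(y)\}&&(x\in O_0),\\
B(x)&=\{y\in X:\liminf_{\tau\to\infty}s_\tau(y)>s_{\tau_0(x)}(y)+\varepsilon(x)e(y)\}&&(x\in O_0),\\
C_k(x)&=\{y\in L:\rho(\tau_k(x),y)<2^{-k-2}\varepsilon(x)\}&&(x\in O_k,\ k\ge0).
\end{align*}
By (S2) and the definition of $\xi^+$, the set $B(x)\cap L$ is a dense subset of $Q(x)$. Define
\[
\Gamma(x)=\begin{cases}
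L^+\cap O_0,&x\notin O_0;\\
Q(x)\cap C_{k-1}(x)\cap C_k(x),&x\in O_k\setminus O_{k+1},\ k\ge1;\\
Q(x),&x\in G,
\end{cases}
\]
and
\[
\Psi(x)=\begin{cases}
O_0,&x\notin O_0;\\
\cl\Gamma(x),&x\in O_0\setminus G;\\
B(x)\cap\cl\Gamma(x),&x\in G.
\end{cases}
\]
Then $\Psi(x)$ is convex and $\cl\Psi(x)=\cl\Gamma(x)$ for every $x\in X$.

\medskip
\noindent{\bf Showing that the values are solid:} This is clear for $x\notin O_0$, since $p\in O_0$. Fix $x\in O_0$. By (S3) and $e(0)=-1$, every sufficiently small open ball $W$ in $X$ around $0$ lies in $B(x)$. Hence $W\cap L\subseteq Q(x)$. If $x\in O_k\setminus O_{k+1}$, then (S3) also gives $W\cap L\subseteq C_{k-1}(x)\cap C_k(x)$ for small $W$. As $L$ is dense in $X$, we obtain $W\subseteq\Psi(x)$.

\medskip
\noindent{\bf Showing lower-semicontinuity:} Let $y\in\Gamma(x)$, and choose $N$ with $y\in L_N$. By (L), it suffices to show that $y\in\Gamma(x')$ for all $x'$ near $x$. We use the fact that $y\in C_i(x')$ whenever $x'\in O_i$ and $\tau_i(x')\ge N$.

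Suppose that $x\notin O_0$. Only points $x'\in O_0$ need attention, and for these $\tau_0(x')\ge1/\|x'-x\|$. So for $x'$ near $x$, the point $y$ belongs to each $C_i(x')$ that is defined. It also belongs to $Q(x')$, since $\xi^+(y)>\xi(y)=s_{\tau_0(x')}(y)$ and $\varepsilon(x')\le\|x'-x\|$.

Suppose that $x\in O_k\setminus O_{k+1}$. By continuity, all $x'$ near $x$ lie in $O_k$ and satisfy $y\in Q(x')\cap C_{k-1}(x')\cap C_k(x')$. If $x'\in O_i$ for some $i>k$, then $\tau_i(x')\ge1/\|x'-x\|$, because $x\notin O_i$. Thus for $x'$ near $x$, the point $y$ belongs to every $C_i(x')$ with $i\ge k-1$ that is defined. Hence $y\in\Gamma(x')$.

Suppose that $x\in G$. All $x'$ near $x$ lie in $O_{N+1}$ and satisfy $y\in Q(x')$. The definition of $\Gamma(x')$ then involves only sets $C_i(x')$ with $i\ge N$, and these contain $y$.

\medskip
\noindent{\bf Showing that there is no fixed point:} A point outside $O_0$ is clearly not fixed. Let $x\in O_k\setminus O_{k+1}$. Every $y\in\Psi(x)\subseteq\cl C_{k-1}(x)$ satisfies
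\[
s_{\tau_k(x)}(y)-s_{\tau_{k-1}(x)}(y)\le2^{-k-1}\varepsilon(x).
\]
By \eqref{eq:test}, $y=x$ does not. Finally, let $x\in G$. Adding the inequalities in \eqref{eq:test} gives $s_{\tau_k(x)}(x)<s_{\tau_0(x)}(x)+\varepsilon(x)$ for all $k$. Since $\tau_k(x)\to\infty$ and $e(x)>1$,
\[
\liminf_{\tau\to\infty}s_\tau(x)\le s_{\tau_0(x)}(x)+\varepsilon(x)<s_{\tau_0(x)}(x)+\varepsilon(x)e(x).
\]
Hence $x\notin B(x)$, and so $x\notin\Psi(x)$.
\end{proof}

\section{Main results}

We can now characterize the sets on which the selection theorem holds with interiors taken in $X$. For $X=Y$, statement (iv) below contains all three cases of the KPY theorem.

\begin{theorem}\label{thm:sel}
Let $X$ be a nonempty closed convex subset of a separable Banach space. The following statements are equivalent.
\begin{itemize}
\item[\emph{(i)}] $X$ is a Tauberian body.
\item[\emph{(ii)}] $X$ has an internal point, and every affine function on $X$ that is bounded on bounded sets is continuous.
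\item[\emph{(iii)}] Every solid convex subset of $X$ contains the inside points of its closure.
\item[\emph{(iv)}] For every complete finite measure space $T$ and every complete separable metric space $Z$, each $\Psi:T\times Z\to2^X$ with the relative inclusion property has a Carath\'eodory-type selection.
\item[\emph{(v)}] Every l.s.c.\ $\Psi:[0,1]\to2^X$ with solid convex values has a continuous selection.
\end{itemize}
\end{theorem}

\begin{proof}
Statements (i) and (ii) are equivalent by Lemma \ref{lem:taub}, and (ii) implies (iii) by Lemma \ref{lem:inside}.

Assume (iii), and let $\Phi$ be as in Definition \ref{def:RIP}. By (iii) and Lemma \ref{lem:michael}, each value of $\Phi$ contains the inside points of its closure. So the function $g/w$ of Lemma \ref{lem:series} is a Carath\'eodory-type selection of $\Phi$, and hence of $\Psi$. This proves (iv). Taking $T$ to be a point, we see that (iv) implies (v).

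If (ii) fails, then Lemma \ref{lem:easy}(a) or Lemma \ref{lem:nosel} applies, and (v) fails.
\end{proof}

A \emph{random fixed point} of $\Psi:T\times X\to2^X$ is a measurable $x^*:T\to X$ such that $x^*(t)\in\Psi(t,x^*(t))$ for almost all $t$.

\begin{theorem}\label{thm:fix}
Let $X$ be a nonempty compact convex subset of a separable Banach space, and let $(T,\mathscr T,\mu)$ be a complete measure space with $0<\mu(T)<\infty$. The following statements are equivalent.
\begin{itemize}
\item[\emph{(i)}] $X$ is a reflexive body.
\item[\emph{(ii)}] Every nonempty valued $\Psi:T\times X\to2^X$ with the relative inclusion property has a random fixed point.
\item[\emph{(iii)}] Every l.s.c.\ $\Psi:X\to2^X$ with solid convex values has a fixed point.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). By Lemma \ref{lem:taub} and Theorem \ref{thm:sel}, a correspondence as in (ii) has a Carath\'eodory-type selection $\psi:T\times X\to X$. The set $\{(t,x):\psi(t,x)=x\}$ is measurable, and its sections are nonempty by Schauder's theorem. Aumann's theorem gives a random fixed point. Applying (ii) to a correspondence that does not depend on $t$ gives (iii).

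If (i) fails, then (A) fails by Lemma \ref{lem:taub}. So Lemma \ref{lem:easy}(b) or Lemma \ref{lem:nofix} applies, and (iii) fails.
\end{proof}

\section{Applications}

\subsection{Random games and equilibria}

Let $(\Omega,\mathscr F,\mu)$ be a complete measure space with $0<\mu(\Omega)<\infty$, and let $\mathbf I$ be a nonempty, finite or countable set of players. Player $i$ has a nonempty compact convex strategy set $X_i$ in a separable Banach space. Write $\mathbf X=\prod_iX_i$. A \emph{random game} is given by preference correspondences $P_i:\Omega\times\mathbf X\to2^{X_i}$. A \emph{random equilibrium} is a measurable $x^*:\Omega\to\mathbf X$ with $P_i(\omega,x^*(\omega))=\emptyset$ for all $i$ and almost all $\omega$. We call the game \emph{admissible} if, for each $i$:
\begin{enumerate}
\item for every measurable $x:\Omega\to\mathbf X$, we have $x_i(\omega)\notin\con P_i(\omega,x(\omega))$ almost everywhere; and
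\item $\con P_i$ has the relative inclusion property, with solidity understood in $X_i$.
\end{enumerate}
The next theorem is the counterpart of \cite[Theorem 6.6]{BY} for interiors relative to the strategy sets, together with its converse.

\begin{theorem}\label{thm:game}
Every admissible random game with strategy sets $(X_i)_{i\in\mathbf I}$ has a random equilibrium if and only if every $X_i$ is a reflexive body.
\end{theorem}

\begin{proof}
Suppose that every $X_i$ is a reflexive body. Let $\Phi_i\subseteq\con P_i$ be as in Definition \ref{def:RIP}, and let $w_i,g_i$ be given by Lemma \ref{lem:series}. As in the proof of Theorem \ref{thm:sel}, $g_i/w_i$ is a selection of $\con P_i$ on $U_{P_i}=\{w_i>0\}$. The formula
\[
h_i(\omega,x)=(1-w_i(\omega,x))x_i+g_i(\omega,x)
\]
defines a Carath\'eodory function $h:\Omega\times\mathbf X\to\mathbf X$. By the theorems of Tychonoff and Aumann, there is a measurable $x^*$ with $h(\omega,x^*(\omega))=x^*(\omega)$. Wherever $w_i(\omega,x^*(\omega))>0$, this equation gives $x_i^*(\omega)\in\con P_i(\omega,x^*(\omega))$. By Condition 1 this happens only on a null set. Since $\mathbf I$ is countable, $x^*$ is a random equilibrium.

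If some $X_j$ is not a reflexive body, Theorem \ref{thm:fix} gives an l.s.c.\ $\Psi:X_j\to2^{X_j}$ with solid convex values and no fixed point. Put $P_j(\omega,x)=\Psi(x_j)$, and $P_i=\emptyset$ for $i\ne j$. This game is admissible, and $P_j$ is never empty.
\end{proof}

\begin{corollary}
Let every $X_i$ be a reflexive body, and let $u_i:\Omega\times\mathbf X\to\mathbb R$ be quasi-concave in $x_i$. Suppose that each correspondence
\[
P_i(\omega,x)=\{y_i\in X_i:u_i(\omega,y_i,x_{-i})>u_i(\omega,x)\}
\]
has the relative inclusion property. Then there is a measurable $x^*:\Omega\to\mathbf X$ such that $x^*(\omega)$ is a Nash equilibrium for the payoffs $u_i(\omega,\cdot)$ for almost all $\omega$.
\end{corollary}

\begin{proof}
The set $P_i(\omega,x)$ is convex and omits $x_i$, so the game is admissible.
\end{proof}

The necessity in Theorem \ref{thm:game} uses non-ordered preferences. We do not claim a converse for games given by payoff functions.

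\subsection{Random maximal elements}

A \emph{random maximal element} of $P:\Omega\times X\to2^X$ is a measurable $x^*:\Omega\to X$ with $P(\omega,x^*(\omega))=\emptyset$ almost everywhere. The one-player case of Theorem \ref{thm:game} gives the counterpart of \cite[Theorem 6.14]{BY}.

\begin{corollary}
Let $X$ be compact. Every $P:\Omega\times X\to2^X$ that satisfies Conditions 1 and 2 has a random maximal element if and only if $X$ is a reflexive body.
\end{corollary}

\subsection{Some consumption and strategy sets}

\begin{example}
Suppose that the affine hull of $X$ is closed. By the open mapping theorem, $X$ is a Tauberian body exactly when it has nonempty interior in its affine hull. So the statements of Theorem \ref{thm:sel} fail for the positive cones of $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$. On the other hand, for $1<p<\infty$ they hold for the unit ball of $L_p[0,1]$ regarded as a subset of $L_1[0,1]$, although this set has empty interior there.
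\end{example}

\begin{example}
For $1\le p\le\infty$, the set $\{x\in\ell_2:\|(nx_n)_n\|_p\le1\}$ is compact. For $1<p<\infty$ it is an injective bounded linear image of the ball of $\ell_p$, hence a reflexive body. For $p=1$, the bounded affine function $\sum_nnx_n$ is discontinuous on it. For $p=\infty$, so is the limit of $nx_n$ along a free ultrafilter. Thus the fixed point and equilibrium theorems hold exactly when $1<p<\infty$.

Similarly, for $1<p\le\infty$ consider the absolutely continuous functions $x$ on $[0,1]$ with $x(0)=0$ and $\|x'\|_p\le1$. They form a compact subset of $C[0,1]$, which is a reflexive body for $p<\infty$. For $p=\infty$ it is not, since the limit of $nx(1/n)$ along a free ultrafilter is discontinuous at $0$.
\end{example}

Every metrizable compact convex subset of a locally convex space is affinely homeomorphic to a compact subset of $\ell_2$. Theorem \ref{thm:fix} therefore applies to such sets as well.

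\begin{example}
Let $S$ be a nonempty compact metric space. The set of Borel probability measures on $S$, with the weak$^*$ topology, is a reflexive body if and only if $S$ is finite. Indeed, $\nu\mapsto\nu(\{s\})$ is discontinuous whenever $s$ is not isolated.
\end{example}

\begin{corollary}
A separable Banach space $F$ is reflexive if and only if, on the closed unit ball of $F^*$ with the weak$^*$ topology, every l.s.c.\ self-correspondence whose values are convex and have nonempty interior in the ball has a fixed point.
\end{corollary}

\begin{proof}
If $F$ is reflexive, the ball is a reflexive body. Otherwise, any element of $F^{**}\setminus F$ is a bounded affine function that is not weak$^*$ continuous on the ball. Apply Lemma \ref{lem:taub} and Theorem \ref{thm:fix}.
\end{proof}

\end{document}
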